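# Cooperation and Concurrent Detection with Fixed Communication Alphabets: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensor broadcasts a message to two detectors, and Detector 1 passes a second message to Detector 2. For message alphabets of fixed size, Escamilla, Wigger, and Zaidi determined the achievable pairs of Type-II error exponents, including the tradeoff that can arise when the sensor sends one bit. We give a short, self-contained proof under their assumptions: the sources are finite and memoryless, their joint pmf is positive under hypothesis 1, and the joint pmf at the sensor and Detector 1 is positive under hypothesis 0. The original converse rests on the blowing-up lemma. Ours uses no concentration of measure, hypercontractivity, or typical sets. It follows from the arithmetic–geometric mean inequality for a single source letter, a compactness argument, and induction on the blocklength.

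## I. Introduction

Hypothesis testing under communication constraints goes back to Ahlswede and Csiszár [1] and Han [2]. Han found the optimal Type-II exponent when the sensor sends a single bit. Shalaby and Papamarcou [3] showed that, for a positive alternative, a sublinear number of bits does no better. Escamilla, Wigger, and Zaidi studied several detectors, first without cooperation [4] and then with it [5]. The main zero-rate result of [5] is the exact exponents region for fixed communication alphabets. It consists of three rectangular cases [5, Propositions 3–5] and a tradeoff theorem [5, Theorem 6].

The difficulty in these converses is to bound from below the probability of a product set, given only the probabilities of its factors under other distributions. For this, [5] invokes [3, Theorem 3] and an extension of it to three factors. The argument behind that theorem has three stages:

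1. Each factor is enlarged to a Hamming neighborhood, whose probability is close to one by the blowing-up lemma [6], [7].
2. A change of measure bounds the probability of the enlarged product.
3. The enlargement is undone by estimating the volume of Hamming balls.

Recent work such as [8] still relies on [3] and on blowing up. Liu, van Handel, and Verdú [9] developed an alternative to blowing up that rests on reverse hypercontractivity [10]. For quantum zero-rate testing, [11] uses this alternative when the state under hypothesis 1 is a product, and a blowing-up lemma for a class of correlated states.

In this paper we reprove the whole fixed-alphabet characterization without either tool. For one source letter, the required bound with *geometric* means is just the arithmetic–geometric mean inequality. By compactness, the geometric means can be replaced by power means of one small positive order, at an arbitrarily small cost in the exponent. This inequality passes to $n$ letters by induction, and for indicator functions it is the product-set bound.

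We also shorten the passage from that bound to the tradeoff. The converse in [5, Appendix B] constructs blocklength-dependent covers of two probability simplices, takes their limits, and optimizes over partitions. We treat one pmf at a time and need none of these steps.

Several ingredients are borrowed. The coding scheme, the pigeonhole choice of a product set, and the parametrization by the difference of the exponents come from [5], which builds on [2]–[4]. Replacing sets by functions is the viewpoint of [9]. Our inequality (9) is of reverse Brascamp–Lieb type. It could also be derived from the entropic characterization and tensorization of such inequalities [12], [13]; see [14] for sharp two-function versions. The induction is the usual tensorization argument, and the compactness step is the one in Dini's theorem. Our contribution is the direct route through these elementary steps. The positive-rate results of [5] are not considered here.

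### A. Paper Organization

Section II sets up the problem. Section III gives the product-set bound, the coding scheme, and the exponents regions, and Section IV concludes. Appendices A and B contain the entire converse. Appendix C analyzes the scheme.

### B. Notation

Alphabets are finite and logarithms are natural. We write $\mathcal P(\mathcal X)$ for the set of pmfs on $\mathcal X$, $\pi^{\otimes n}$ for the $n$-fold product of $\pi$, and $D(\cdot\|\cdot)$ for relative entropy. The typical set $\mathcal T^n(\pi)$ consists of the sequences whose type is within total variation distance $n^{-1/3}$ of $\pi$.

For a positive pmf $S$ on $\mathcal Z_1\times\cdots\times\mathcal Z_k$ and pmfs $\pi_i\in\mathcal P(\mathcal Z_i)$, define

$$
J(\pi_1,\ldots,\pi_k\|S)\triangleq\min\big\{D(Q\|S)\colon Q\text{ has marginals }\pi_1,\ldots,\pi_k\big\}.
$$

## II. Formal Problem Statement

The model is that of [5]. The Sensor, Detector 1, and Detector 2 observe $X^n$, $Y_1^n$, and $Y_2^n$, respectively. Under hypothesis $\mathcal H=h\in\{0,1\}$, the $n$ triples are i.i.d. with pmf $P^{(h)}_{XY_1Y_2}$. We abbreviate $P=P^{(0)}$ and $\bar P=P^{(1)}$. As in [5, Section III], we assume throughout that

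$$
P_{XY_1}(x,y_1)>0\quad\text{and}\quad\bar P_{XY_1Y_2}(x,y_1,y_2)>0\qquad\text{for all }x,y_1,y_2. \tag{1}
$$

Fix integers $\mathsf W_1,\mathsf W_2\ge2$. The messages and the binary decisions are

$$
\begin{aligned}
M_1&=\phi_{1,n}(X^n)\in\{0,\ldots,\mathsf W_1-1\}, & \hat{\mathcal H}_1&=\psi_{1,n}(M_1,Y_1^n),\\
M_2&=\phi_{2,n}(M_1,Y_1^n)\in\{0,\ldots,\mathsf W_2-1\},\quad & \hat{\mathcal H}_2&=\psi_{2,n}(M_1,M_2,Y_2^n).
\end{aligned}
$$

The null hypothesis of Detector 2 is $0$. That of Detector 1 is $h_1\in\{0,1\}$, and we put $\bar h_1=1-h_1$. Detection is *coherent* if $h_1=0$ and *concurrent* if $h_1=1$. The error probabilities are

$$
\begin{aligned}
\alpha_{1,n}&=\Pr[\hat{\mathcal H}_1=\bar h_1\mid\mathcal H=h_1],\quad & \beta_{1,n}&=\Pr[\hat{\mathcal H}_1=h_1\mid\mathcal H=\bar h_1],\\
\alpha_{2,n}&=\Pr[\hat{\mathcal H}_2=1\mid\mathcal H=0], & \beta_{2,n}&=\Pr[\hat{\mathcal H}_2=0\mid\mathcal H=1].
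\end{aligned}
$$

**Definition 1 (Error-Exponents Region).** A nonnegative pair $(\theta_1,\theta_2)$ is *achievable* if some sequence of encoding and decision functions satisfies

$$
\lim_{n\to\infty}\alpha_{i,n}=0\quad\text{and}\quad\theta_i\le\liminf_{n\to\infty}-\frac1n\log\beta_{i,n},\qquad i\in\{1,2\}. \tag{2}
$$

The region $\mathcal E_0(\mathsf W_1,\mathsf W_2)$ is the closure of the set of achievable pairs.

## III. Results for Fixed Communication Alphabets

The regions are described by two functions of $\pi\in\mathcal P(\mathcal X)$:

$$
e_1(\pi)\triangleq J\big(\pi,P^{(h_1)}_{Y_1}\,\big\|\,P^{(\bar h_1)}_{XY_1}\big),\qquad
e_2(\pi)\triangleq J\big(\pi,P_{Y_1},P_{Y_2}\,\big\|\,\bar P_{XY_1Y_2}\big).
$$

All converses follow from the next lemma, which takes the place of [3, Theorem 3].

**Lemma 1 (Product Sets).** Let $S$ be a positive pmf on $\mathcal Z_1\times\cdots\times\mathcal Z_k$, let $\pi_i\in\mathcal P(\mathcal Z_i)$, and let $d>J(\pi_1,\ldots,\pi_k\|S)$. There is a constant $c>0$ such that, for all $n\ge1$ and all sets $\mathcal A_i\subseteq\mathcal Z_i^n$,

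$$
S^{\otimes n}(\mathcal A_1\times\cdots\times\mathcal A_k)\ \ge\ e^{-nd}\prod_{i=1}^k\pi_i^{\otimes n}(\mathcal A_i)^{c}. \tag{3}
$$

*Proof:* See Appendix A. ∎

### A. A Coding Scheme

One scheme serves in all cases. Partition $\mathcal P(\mathcal X)$ into cells $\Gamma_0,\ldots,\Gamma_{\mathsf W_1-1}$, some of which may be empty. Let $b(h)$ be the index of the cell containing $P_X^{(h)}$.

*Sensor:* If $x^n\in\mathcal T^n(P_X^{(h)})$ for some $h$, it sends $b(h)$. Otherwise it sends the index of the cell containing the type of $x^n$. This is unambiguous for large $n$, because either the two typical sets are disjoint, or $P_X=\bar P_X$ and $b(0)=b(1)$.

*Detector 1:* It declares $h_1$ exactly when $M_1=b(h_1)$ and $y_1^n\in\mathcal T^n(P^{(h_1)}_{Y_1})$. It sends $M_2=0$ if $y_1^n\in\mathcal T^n(P_{Y_1})$, and $M_2=1$ otherwise.

*Detector 2:* It declares $0$ exactly when $M_1=b(0)$, $M_2=0$, and $y_2^n\in\mathcal T^n(P_{Y_2})$.

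**Lemma 2 (Exponents of the Scheme).** Under (1), the scheme achieves every nonnegative pair with

$$
\theta_1\le\inf_{\pi\in\Gamma_{b(h_1)}}e_1(\pi),\qquad\theta_2\le\inf_{\pi\in\Gamma_{b(0)}}e_2(\pi). \tag{4}
$$

*Proof:* See Appendix C. ∎

### B. Cases without a Tradeoff

**Proposition 3 ([5, Propositions 3–5]).** Assume (1) and $\mathsf W_1,\mathsf W_2\ge2$. Suppose that detection is coherent, or $P_X=\bar P_X$, or $\mathsf W_1\ge3$. Then $\mathcal E_0(\mathsf W_1,\mathsf W_2)$ consists of the nonnegative pairs with

$$
\theta_1\le e_1\big(P_X^{(h_1)}\big),\qquad\theta_2\le e_2(P_X). \tag{5}
$$

*Proof:* In each case the set $\{P_X,P_X^{(h_1)}\}$ has at most $\mathsf W_1-1$ elements. Give each of them a cell of its own, put all other pmfs in one further cell, and apply Lemma 2. For the converse, see Appendix B. ∎

### C. Concurrent Detection with $P_X\ne\bar P_X$ and $\mathsf W_1=2$

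The remaining case uses two kinds of partitions. The first has $b(0)=b(1)=0$:

$$
\Gamma_0=\{P_X,\bar P_X\},\qquad\Gamma_1=\mathcal P(\mathcal X)\setminus\Gamma_0. \tag{6}
$$

The second has $b(0)=0$ and $b(1)=1$, that is, $P_X\in\Gamma_0$ and $\bar P_X\in\Gamma_1$. Given a real number $r$, it places every other pmf by the rule

$$
\pi\in\Gamma_1\iff e_1(\pi)+r\ge e_2(\pi). \tag{7}
$$

**Theorem 4 ([5, Theorem 6]).** Assume (1), concurrent detection, $P_X\neq\bar P_X$, and $\mathsf W_2\ge2$. A nonnegative pair belongs to $\mathcal E_0(2,\mathsf W_2)$ if and only if

$$
\theta_1\le\inf_{\pi\in\Gamma_{b(1)}}e_1(\pi),\qquad\theta_2\le\inf_{\pi\in\Gamma_{b(0)}}e_2(\pi) \tag{8}
$$

holds for the partition (6), or for the partition (7) with some real $r$.

*Proof:* Lemma 2 gives achievability. For the converse, see Appendix B. ∎

**Remark 1 (Form of the statement).** In [5], the cells are introduced as sets of types, with the types near $P_X$ and $\bar P_X$ handled separately. Theorem 4 uses their limiting form, in which $P_X\in\Gamma_{b(0)}$ and $\bar P_X\in\Gamma_{b(1)}$, as in [5, Appendix B]. We write infima because the cells need not be closed.

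**Remark 2 (Nonvanishing errors and growing alphabets).** The regions are unchanged if we require only $\alpha_{1,n},\alpha_{2,n}\le\epsilon$ for large $n$, where $\epsilon\in(0,1)$ is fixed. The alphabet sizes may also vary with $n$, provided $\log\mathsf W_{i,n}=o(n)$ and the stated conditions on them hold for every $n$. In particular, $\mathsf W_{1,n}=2$ in Theorem 4. The only change in Appendix B is to replace $\delta$ by $(1-\epsilon)/(\mathsf W_{1,n}\mathsf W_{2,n})=e^{-o(n)}$.

## IV. Summary and Conclusion

Under the positivity assumption (1), we recovered the fixed-alphabet exponents region of [5] from an inequality between means for a single source letter. The tradeoff then comes from a two-way alternative. If both detectors rely on the same value of the Sensor's bit, each is constrained by both $P_X$ and $\bar P_X$. If they rely on different values, every pmf on $\mathcal X$ constrains at least one of them.

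## Appendix A: Proof of Lemma 1

For $s>0$ and $f_i\colon\mathcal Z_i^n\to[0,\infty)$, consider the power mean

$$
\|f_i\|_s\triangleq\Big(\mathbb E_{\pi_i^{\otimes n}}\big[f_i^s\big]\Big)^{1/s}.
$$

Recall that, as $s\downarrow0$, a finite weighted power mean decreases to the weighted geometric mean [15, Chapter II]. This includes the case in which some of the values are zero.

We find an $s>0$ such that, for all $n$ and all nonnegative $f_1,\ldots,f_k$,

$$
\mathbb E_{S^{\otimes n}}\Big[\prod_{i=1}^k f_i(Z_i^n)\Big]\ \ge\ e^{-nd}\prod_{i=1}^k\|f_i\|_s. \tag{9}
$$

Taking $f_i$ to be the indicator of $\mathcal A_i$ then gives (3) with $c=1/s$.

*One letter.* If some $f_i$ is identically zero, (9) is trivial. By scaling, we may therefore restrict $f=(f_1,\ldots,f_k)$ to the compact set $\mathcal K$ of nonnegative tuples with $\max f_i=1$ for every $i$. Put

$$
F(z)=\prod_if_i(z_i),\qquad L(f)=\sum_zS(z)F(z),\qquad R_s(f)=\prod_i\|f_i\|_s.
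$$

Since $F$ takes the value $1$ and $S$ is positive, $L(f)>0$.

Let $Q$ attain $J=J(\pi_1,\ldots,\pi_k\|S)$. Because $Q$ has marginals $\pi_i$, as $s\downarrow0$ the quantity $R_s(f)$ decreases to

$$
R_0(f)\triangleq\prod_i\ \prod_{z_i\colon\pi_i(z_i)>0}f_i(z_i)^{\pi_i(z_i)}=\prod_{z\colon Q(z)>0}F(z)^{Q(z)}.
$$

The arithmetic–geometric mean inequality with weights $Q$ gives

$$
L(f)\ \ge\sum_{z\colon Q(z)>0}Q(z)\,\frac{S(z)F(z)}{Q(z)}\ \ge\prod_{z\colon Q(z)>0}\Big(\frac{S(z)F(z)}{Q(z)}\Big)^{Q(z)}=e^{-J}R_0(f). \tag{10}
$$

As $d>J$ and $L(f)>0$, we obtain the strict inequality $R_0(f)<e^dL(f)$. Hence the sets

$$
\{f\in\mathcal K\colon R_s(f)<e^dL(f)\},\qquad s>0,
$$

cover $\mathcal K$. They are open in $\mathcal K$, and they grow as $s$ decreases. By compactness, one of them equals $\mathcal K$. Fix this $s$. Then (9) holds for $n=1$.

*Induction.* Let $n\ge2$, and let $g_i(z_i)=\|f_i(\cdot,z_i)\|_s$ be the power mean over the first $n-1$ letters when the last letter is $z_i$. By definition, $\|g_i\|_s=\|f_i\|_s$. Condition on the last letter and apply (9), first for $n-1$ letters and then for one:

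$$
\mathbb E_{S^{\otimes n}}\Big[\prod_if_i(Z_i^n)\Big]\ \ge\ e^{-(n-1)d}\sum_zS(z)\prod_ig_i(z_i)\ \ge\ e^{-nd}\prod_i\|g_i\|_s.
$$

This is (9) for $n$ letters. ∎

## Appendix B: Converses to Proposition 3 and Theorem 4

Fix an achievable pair $(\theta_1,\theta_2)$ and functions satisfying (2). Put $\delta=1/(2\mathsf W_1\mathsf W_2)$, and consider only $n$ large enough that $\alpha_{1,n},\alpha_{2,n}\le1/2$.

Once the message values are fixed, each terminal's condition involves only its own observation. Thus $\{\hat{\mathcal H}_1=h_1\}$ is a union of $\mathsf W_1$ product sets, one for each value of $M_1$. Likewise, $\{\hat{\mathcal H}_2=0\}$ is a union of $\mathsf W_1\mathsf W_2$ product sets, one for each value of $(M_1,M_2)$. We can therefore choose

- $\mathcal A_n\times\mathcal F_n\subseteq\{\hat{\mathcal H}_1=h_1\}$ of probability at least $\delta$ under $\mathcal H=h_1$;
- $\mathcal B_n\times\mathcal G_n\times\mathcal G_n'\subseteq\{\hat{\mathcal H}_2=0\}$ of probability at least $\delta$ under $\mathcal H=0$.

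Each of $\mathcal A_n$ and $\mathcal B_n$ is the preimage of a single message under $\phi_{1,n}$. Every factor has marginal probability at least $\delta$ under the respective hypothesis.

Let $\pi\in\mathcal P(\mathcal X)$, $d_1>e_1(\pi)$, and $d_2>e_2(\pi)$. By (1), Lemma 1 applies with $S=P^{(\bar h_1)}_{XY_1}$ and with $S=\bar P_{XY_1Y_2}$. It gives constants $c_1,c_2$, independent of $n$, such that

$$
\beta_{1,n}\ge e^{-nd_1}\big(\delta\,\pi^{\otimes n}(\mathcal A_n)\big)^{c_1},\qquad
\beta_{2,n}\ge e^{-nd_2}\big(\delta^2\,\pi^{\otimes n}(\mathcal B_n)\big)^{c_2}.
$$

The limit inferior in (2) can be bounded from above along any subsequence. Letting $d_i\downarrow e_i(\pi)$ afterwards, we obtain

$$
\pi^{\otimes n}(\mathcal A_n)\ge\delta\ \text{ for infinitely many }n\quad\Longrightarrow\quad\theta_1\le e_1(\pi), \tag{11}
$$

$$
\pi^{\otimes n}(\mathcal B_n)\ge\delta\ \text{ for infinitely many }n\quad\Longrightarrow\quad\theta_2\le e_2(\pi). \tag{12}
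$$

The premise of (11) holds for $\pi=P_X^{(h_1)}$, and that of (12) holds for $\pi=P_X$. This proves (5). Since (5) defines a closed set, the converse to Proposition 3 follows.

Now let $h_1=1$ and $\mathsf W_1=2$. For each $n$, the sets $\mathcal A_n$ and $\mathcal B_n$ are either equal or complementary.

*Case 1: They are equal for infinitely many $n$.* For these $n$, the common set has probability at least $\delta$ under both $P_X^{\otimes n}$ and $\bar P_X^{\otimes n}$. So (11) and (12) also give

$$
\theta_1\le e_1(P_X),\qquad\theta_2\le e_2(\bar P_X). \tag{13}
$$

*Case 2: They are complementary for all large $n$.* Then $\pi^{\otimes n}(\mathcal A_n)+\pi^{\otimes n}(\mathcal B_n)=1$, so every $\pi$ satisfies the premise of (11) or of (12). Hence

$$
\max\{e_1(\pi)-\theta_1,\ e_2(\pi)-\theta_2\}\ge0\qquad\text{for all }\pi\in\mathcal P(\mathcal X). \tag{14}
$$

Each of (5), (13), and (14) defines a closed set of pairs. Every pair in the closure $\mathcal E_0(2,\mathsf W_2)$ therefore satisfies (5) and at least one of (13) and (14).

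Conditions (5) and (13) together are exactly (8) for the partition (6).

If (5) and (14) hold, take $r=\theta_2-\theta_1$. Rule (7) then puts a pmf $\pi\notin\{P_X,\bar P_X\}$ in $\Gamma_1$ exactly when the first term in (14) attains the maximum. For such pmfs, $e_1(\pi)\ge\theta_1$ if $\pi\in\Gamma_1$, and $e_2(\pi)\ge\theta_2$ if $\pi\in\Gamma_0$. The two remaining pmfs, $\bar P_X\in\Gamma_1$ and $P_X\in\Gamma_0$, are covered by (5). This proves (8). ∎

## Appendix C: Proof of Lemma 2

Each empirical letter frequency has variance at most $1/(4n)$. Chebyshev's inequality thus gives $\pi^{\otimes n}(\mathcal T^n(\pi))\to1$ for every $\pi$, and both Type-I error probabilities vanish by the union bound.

We use two standard facts [16, Section 11.1]. There are at most $(n+1)^{|\mathcal Z|}$ types of length-$n$ sequences over $\mathcal Z$, and the class of type $Q$ has $S^{\otimes n}$-probability at most $e^{-nD(Q\|S)}$. The event $\{\hat{\mathcal H}_2=0\}$ is a union of joint type classes and is nonempty for large $n$. Consequently, one of its types $Q_n$ satisfies

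$$
\beta_{2,n}\le(n+1)^{|\mathcal X||\mathcal Y_1||\mathcal Y_2|}\,e^{-nD(Q_n\|\bar P_{XY_1Y_2})}.
$$

By construction, the marginals of $Q_n$ are within $n^{-1/3}$ of $\pi_n$, $P_{Y_1}$, and $P_{Y_2}$, for some $\pi_n\in\Gamma_{b(0)}$. Draw a triple from $Q_n$. By maximal coupling, each coordinate can be altered with probability at most $n^{-1/3}$ so that it has exactly the corresponding marginal. The law $Q_n'$ of the altered triple is within $3n^{-1/3}$ of $Q_n$. By (1), $D(\cdot\|\bar P_{XY_1Y_2})$ is uniformly continuous, so

$$
D(Q_n\|\bar P_{XY_1Y_2})\ \ge\ D(Q_n'\|\bar P_{XY_1Y_2})-o(1)\ \ge\ \inf_{\pi\in\Gamma_{b(0)}}e_2(\pi)-o(1).
$$

This gives the second exponent in (4).

For Detector 1, the joint types in $\{\hat{\mathcal H}_1=h_1\}$ have marginals within $n^{-1/3}$ of some $\pi_n\in\Gamma_{b(h_1)}$ and of $P^{(h_1)}_{Y_1}$. The same argument, with the positive pmf $P^{(\bar h_1)}_{XY_1}$ in place of $\bar P_{XY_1Y_2}$, gives the first exponent. ∎

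## References

[1] R. Ahlswede and I. Csiszár, "Hypothesis testing with communication constraints," *IEEE Trans. Inf. Theory*, vol. 32, no. 4, pp. 533–542, 1986.

[2] T. S. Han, "Hypothesis testing with multiterminal data compression," *IEEE Trans. Inf. Theory*, vol. 33, no. 6, pp. 759–772, 1987.

[3] H. M. H. Shalaby and A. Papamarcou, "Multiterminal detection with zero-rate data compression," *IEEE Trans. Inf. Theory*, vol. 38, no. 2, pp. 254–267, 1992.

[4] P. Escamilla, M. Wigger, and A. Zaidi, "Distributed hypothesis testing with concurrent detections," in *Proc. IEEE ISIT*, 2018, arXiv:1805.06212.

[5] P. Escamilla, M. Wigger, and A. Zaidi, "Distributed hypothesis testing: Cooperation and concurrent detection," arXiv:1907.07977, July 2019.

[6] R. Ahlswede, P. Gács, and J. Körner, "Bounds on conditional probabilities with applications in multi-user communication," *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, vol. 34, pp. 157–177, 1976.

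[7] K. Marton, "A simple proof of the blowing-up lemma," *IEEE Trans. Inf. Theory*, vol. 32, no. 3, pp. 445–446, 1986.

[8] A. Bounhar, M. Sarkiss, and M. Wigger, "Distributed detection under stringent resource constraints," arXiv:2601.07989, 2026.

[9] J. Liu, R. van Handel, and S. Verdú, "Second-order converses via reverse hypercontractivity," arXiv:1812.10129, 2018.

[10] E. Mossel, K. Oleszkiewicz, and A. Sen, "On reverse hypercontractivity," *Geom. Funct. Anal.*, vol. 23, pp. 1062–1097, 2013.

[11] S. Sreekumar, C. Hirche, H.-C. Cheng, and M. Berta, "Distributed quantum hypothesis testing under zero-rate communication constraints," arXiv:2410.08937, corrected version.

[12] J. Liu, T. A. Courtade, P. Cuff, and S. Verdú, "Information-theoretic perspectives on Brascamp–Lieb inequality and its reverse," arXiv:1702.06260, 2017.

[13] S. Beigi and C. Nair, "Equivalent characterization of reverse Brascamp–Lieb-type inequalities using information measures," in *Proc. IEEE ISIT*, 2016.

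[14] L. Yu, "Strong Brascamp–Lieb inequalities," arXiv:2102.06935, 2021.

[15] G. H. Hardy, J. E. Littlewood, and G. Pólya, *Inequalities*, 2nd ed. Cambridge University Press, 1952.

[16] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Wiley, 2006.
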